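\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\bm{X}}
\newcommand{\bH}{\bm{H}}
\newcommand{\W}{\bm{W}}
\newcommand{\g}{\bm{g}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\plin}{p_{\mathrm{lin}}}

\title{On the Cost of Missing Signs in Nuclear Norm-Based Models\\ for Low-Rank Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many additional Gaussian measurements nuclear norm minimization needs when the signs of the measurements are lost. With signs, a matrix $\X_0\in\R^{n\times m}$ of rank $r\ll n\le m$ requires $2r(m+n+\sqrt{mn})$ measurements to leading order. Without signs, Ge and Xu showed that $O(r(m+n))$ suffice. We prove that, to leading order,
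\[
r\cdot\max\Big\{2(m+n+\sqrt{mn}),\ \frac{\pi^2}{\pi^2-4}(\sqrt m+\sqrt n)^2\Big\}
\]
amplitudes suffice for each fixed $\X_0$, and that this number is sharp as $r\to\infty$. The signs therefore cost nothing once $m/n\ge16.248\ldots$, while for square matrices they raise the threshold from $6rn$ to $6.7259\ldots rn$. Unlike the linear threshold, the amplitude threshold depends on the singular values: the signs also cost nothing when $\|\X_0\|_*^2\le\frac r3\|\X_0\|_F^2$. For very wide matrices they cost nothing up to rank $n/6$. For square matrices with equal singular values the transition is all-or-nothing, in that every minimizer below the threshold is asymptotically orthogonal to $\X_0$. Above the thresholds, the constrained and unconstrained models are stable under arbitrary noise.
\end{abstract}

\section{Introduction}

\subsection{Problem Setup}

\subsubsection{Low-rank phase retrieval}
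Low-rank phase retrieval asks for a matrix $\X_0\in\R^{n\times m}$ of small rank $r\geq1$, given
\[
\bm y=|\A(\X_0)|+\bm\eta,\qquad \A(\X)=(\inner{\bm A_1,\X},\dots,\inner{\bm A_p,\X})^\top .
\]
Here $\bm\eta$ is noise and $\A$ is a Gaussian measurement ensemble, that is, the entries of all $\bm A_i$ are independent $\mathcal N(0,1)$ variables. The error of an estimate $\X$ is
\[
\dist(\X):=\min\{\|\X-\X_0\|_F,\|\X+\X_0\|_F\}.
\]
Ge and Xu \cite{GX} studied three models built on the nuclear norm:
\begin{gather}
\min_{\X}\ \||\A(\X)|-\bm y\|_2\quad\text{s.t.}\quad\|\X\|_*\le\|\X_0\|_*,\label{M1}\\
\min_{\X}\ \|\X\|_*\quad\text{s.t.}\quad\||\A(\X)|-\bm y\|_2\le\varepsilon,\label{M2}\\
\min_{\X}\ \||\A(\X)|-\bm y\|_2^2+\lambda\|\X\|_*.\label{M3}
\end{gather}
They proved error bounds for all three when $p\ge C(m+n)r$, with an unspecified constant $C$. The noiseless problem behind these models is
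\begin{equation}\label{M0}
\min_{\X}\ \|\X\|_*\quad\text{s.t.}\quad|\A(\X)|=|\A(\X_0)|.
\end{equation}

\subsubsection{The cost of the signs}
If the signs of $\A(\X_0)$ were known, one would instead solve
\begin{equation}\label{Mlin}
\min_{\X}\ \|\X\|_*\quad\text{s.t.}\quad\A(\X)=\A(\X_0),
\end{equation}
whose phase transition is known exactly. The feasible set of \eqref{M0} consists of $2^p$ affine subspaces, and that of \eqref{Mlin} is just one of them. This suggests a question that bounds with unspecified constants cannot answer:
\begin{center}
\emph{Does \eqref{M0} need more measurements than \eqref{Mlin}, and if so, how many more?}
\end{center}

\subsection{Our Contributions}

We assume $n\le m$ and let $m\to\infty$. The quantities $n,r,p$ and the deterministic matrix $\X_0$ may depend on $m$. ``With high probability'' (w.h.p.) means with probability tending to one.

\begin{definition}
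A sequence $P$ is \emph{the threshold for $\X_0$} if the following holds for each fixed $\kappa\in(0,1)$. If $p\ge(1+\kappa)P$, then w.h.p.\ the solution set of \eqref{M0} is $\{\pm\X_0\}$. If $p\le(1-\kappa)P$, then w.h.p.\ $\X_0$ is not a solution of \eqref{M0}.
\end{definition}

We write $\|\cdot\|$ for the operator norm and set
\[
s:=\sqrt m+\sqrt n,\qquad \Gamma:=\frac{\pi^2}{\pi^2-4}=1.6814\ldots,\qquad r_e:=\frac{\|\X_0\|_*^2}{\|\X_0\|_F^2}\le r,
\]
\[
\plin:=2r(m+n+\sqrt{mn}),\qquad p_*:=\max\{\plin,\ \Gamma rs^2\}.
\]
When $r/n\to0$, the threshold of the linear model \eqref{Mlin} is $\plin$ for every $\X_0$ of rank $r$ \cite{ALMT,DGM}. One has $p_*=\plin$ exactly when $m/n\ge a_*$, where $a_*=16.248\ldots$ solves $\sqrt{a_*}+1/\sqrt{a_*}=8/(\pi^2-8)$.

\subsubsection{Sharp Thresholds}
Our first theorem answers the question for the least favorable matrix of rank $r$.

\begin{thm}\label{thm:worst}
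Assume that $r/n\to0$.

$\mathrm{(I)}$ Let $\X_0$ be any matrix of rank $r$ and let $\kappa>0$ be fixed. If $p\ge(1+\kappa)p_*$, then w.h.p.\ the solution set of \eqref{M0} is $\{\pm\X_0\}$.

$\mathrm{(II)}$ If $r\to\infty$ and the nonzero singular values of $\X_0$ are equal, then $p_*$ is the threshold for $\X_0$.
\end{thm}

The ratio $p_*/\plin$ is largest for square matrices, where it is $2\Gamma/3=1.1209\ldots$. Whether this cost is actually paid depends on the singular values of $\X_0$.

\begin{thm}\label{thm:indiv}
Assume that $r/n\to0$. The threshold for $\X_0$ is $\max\{\plin,\Gamma r_es^2\}$ in each of the following cases:
\begin{enumerate}
\item[$\mathrm{(a)}$] $m/n\ge a_*$;
\item[$\mathrm{(b)}$] $r_e\le r/3$;
\item[$\mathrm{(c)}$] $r\to\infty$ and $\|\X_0\|\,\|\X_0\|_*\le1.1\,\|\X_0\|_F^2$.
\end{enumerate}
In cases $\mathrm{(a)}$ and $\mathrm{(b)}$, which allow bounded rank, the threshold equals $\plin$.
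\end{thm}

For very wide matrices the rank may be proportional to $n$, and $n$ may be bounded.

\begin{thm}\label{thm:wide}
Assume that $n/m\to0$ and $r\le n/6$. For every $\X_0$ of rank $r$, the threshold is $r(2-r/n)s^2\sim rm(2-r/n)$.
\end{thm}

This is again the threshold of \eqref{Mlin} in that regime \cite{ALMT,DGM}.

\begin{remark}\label{rem:limits}
The formula in Theorem \ref{thm:indiv} does not hold for all spectra. Let $m=n$, $r\to\infty$, $r/n\to0$, $\|\X_0\|_F=1$ and $\|\X_0\|=1/2$, with the other $r-1$ singular values equal. The formula gives $6rn$, but Lemma \ref{lem:fail}(II), applied to the leading singular pair, shows that \eqref{M0} fails at $p=\lfloor6.19\,rn\rfloor$. The same lemma shows that the signs have a positive cost for square matrices with equal singular values and any fixed rank $r\ge132$, since then $\Gamma(\sqrt r-2/\pi)^2>3r/2$. When $r/n\to0$ and Theorem \ref{thm:indiv} does not apply, for instance for square matrices of rank one, we only locate the transition between $\plin$ and $p_*$.
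\end{remark}

\subsubsection{Behavior Below and Above the Threshold}
In the regime where the signs are costly, the minimizer of \eqref{M0} does not approach $\X_0$ gradually as $p$ grows.

\begin{thm}\label{thm:aon}
Assume that $m/n\le a_*$, $r\to\infty$ and $r/n\to0$, and that the nonzero singular values of $\X_0$ are equal. Suppose $\sqrt{p/p_*}\to t\in(0,1)$. Then, in probability and uniformly over all solutions $\hat\X$ of \eqref{M0},
\[
\frac{\inner{\hat\X,\X_0}}{\|\X_0\|_F^2}\to0,\qquad
\frac{\|\hat\X\|_F}{\|\X_0\|_F}\to\frac2\pi,\qquad
\frac{\|\hat\X\|_*}{\|\X_0\|_*}\to t .
\]
\end{thm}

For example, at $m=n$ and $p\sim6.5\,rn$, the linear model returns $\X_0$ exactly, while every solution of \eqref{M0} is asymptotically orthogonal to $\X_0$.

The three models of \cite{GX} are stable at every fixed ratio above the threshold.

\begin{thm}\label{thm:noise}
Let $P$ be $p_*$ in the setting of Theorem \ref{thm:worst}(I), or the threshold given by Theorem \ref{thm:indiv} or \ref{thm:wide}. Let $p\ge(1+\kappa)P$ with $\kappa>0$ fixed, and put $\Delta:=\sqrt p-\sqrt P$. Then w.h.p.\ the following bounds hold simultaneously for all $\bm\eta\in\R^p$ and all solutions $\hat\X$:
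\begin{align*}
\dist(\hat\X)&\le4\|\bm\eta\|_2/\Delta&&\text{for \eqref{M1}},\\
\dist(\hat\X)&\le4\varepsilon/\Delta&&\text{for \eqref{M2} with }\varepsilon\ge\|\bm\eta\|_2,\\
\dist(\hat\X)&\le16\|\bm\eta\|_2/\Delta+4\lambda\sqrt r/\Delta^2&&\text{for \eqref{M3} with }\lambda>0,\ \lambda\ge s\|\bm\eta\|_2 .
\end{align*}
\end{thm}

\subsection{Related Work}

\subsubsection{Phase Retrieval}
Voroninski and Xu \cite{VX} analyzed $\ell_1$ minimization under amplitude constraints through a strong restricted isometry property. Noisy versions appear in \cite{GWX,HX}. These works determine the order of the number of measurements. Exact transitions have been computed for the convex PhaseMax relaxation \cite{DTL,SAH}. Chen, Lai and Maleki \cite{CLM} computed them, including for the nuclear norm, in the complementary problem where the phases are kept and the magnitudes are lost. Those analyses use the convex Gaussian min-max theorem \cite{TOH}. The constant $1-2/\pi$ in Lemma \ref{lem:d} is familiar from the stability of Gaussian phase retrieval \cite{XXX}. We borrow the term ``all-or-nothing'' from sparse regression \cite{RXZ}.

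\subsubsection{Low-rank Matrix Recovery}
Recovery guarantees for \eqref{Mlin} go back to \cite{RFP}. Its sharp threshold is the outcome of \cite{OH,CRPW,DGM,ALMT}. Lemmas \ref{lem:cone} and \ref{lem:fail}(I) belong to this theory, and we include short proofs to cover our range of parameters. The proof of Lemma \ref{lem:fail}(II) uses the nuclear norm quotient property of Cand\`es and Plan \cite{CP}, with its sharp constant. The function $\psi$ in Section \ref{sec:sv} describes the outlying singular values of a spiked Gaussian matrix \cite{BN}.

\subsubsection{Low-rank Phase Retrieval}
Column-wise measurements are treated in \cite{VNE}, and a convex program that requires an anchor matrix in \cite{LBER}. The closest work is \cite{GX}. We know of no earlier sharp threshold for the models \eqref{M1}--\eqref{M0}. The guarantees in \cite{GX} hold for all $\X_0$ simultaneously. Ours concern a fixed $\X_0$, as do the linear thresholds we compare with. For such $\X_0$, the choice $\lambda=s\|\bm\eta\|_2$ in Theorem \ref{thm:noise} improves the error bound of \cite{GX} for \eqref{M3} by a factor of order $\sqrt r$. Like \cite{GX}, we study global minimizers and make no claim about computing them.

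The proofs in \cite{GX} keep only those measurements, at least half, whose signs agree with those of $\A(\X_0)$ or of $-\A(\X_0)$. We keep all measurements and apply Gordon's inequality. Since \eqref{M0} is not convex, this gives only a one-sided bound. The main work is to show that, in the stated cases, the bound is governed either by matrices infinitesimally close to $\pm\X_0$ or by matrices orthogonal to $\X_0$. At both extremes we then prove a matching failure result.

\section{Preliminaries}

From now on $r/m\to0$ and $r\le n/6$, which holds in all our theorems for large $m$. It suffices to prove each statement along subsequences, so we assume that $n/m$ converges. By scaling we take $\|\X_0\|_F=1$.

Let $\X_0=\bm U\bm\Sigma\bm V^\top$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r$. Put $\sigma_j=0$ for $j>r$ and $R:=\|\X_0\|_*=\sqrt{r_e}$. To a matrix $\X$ we attach
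\[
\alpha:=\inner{\X,\X_0},\quad \X^\perp:=\X-\alpha\X_0,\quad\beta:=\|\X^\perp\|_F,\quad\rho:=\|\X\|_F,\quad c=\cos\theta:=|\alpha|/\rho,
\]
where $\theta\in[0,\pi/2]$, and $c:=0$ if $\X=\bm0$. We also write
\[
\mathcal E(\X):=\||\A(\X)|-|\A(\X_0)|\|_2 .
\]
The matrix $\bH\in\R^{n\times m}$ and the vectors $\g,\g'\in\R^p$ are independent and standard Gaussian. The letter $\xi$ denotes an arbitrary fixed number in $(0,1/10)$.

\subsection{Gaussian Comparison Inequalities}

\begin{lemma}[Gordon \cite{Gor}; see also \cite{TOH}]\label{lem:gordon}
Let $\mathcal B:\R^{n\times m}\to\R^p$ be a Gaussian measurement ensemble.

$\mathrm{(I)}$ Let $\W_i\in\R^{n\times m}$, $\bm z_i\in\R^p$ and $f_i\in\R$ depend continuously on $i$ in a compact metric space. Then
\[
\mathbb P\big[\exists i:\ \|\mathcal B(\W_i)+\bm z_i\|_2<f_i\big]\le2\,\mathbb P\big[\exists i:\ \big\|\|\W_i\|_F\,\g'+\bm z_i\big\|_2-\inner{\bH,\W_i}<f_i\big].
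\]

$\mathrm{(II)}$ Let $T$ be a compact set of matrices of Frobenius norm at most $L$, and let $t>0$. With probability at least $1-e^{-t^2/2}$,
\[
\min_{\|\bm u\|_2=1}\max_{\W\in T}\inner{\bm u,\mathcal B(\W)}\ge\E\max_{\W\in T}\inner{\bH,\W}-L(\sqrt p+t).
\]
\end{lemma}

Part (I) requires no convexity. It is Gordon's comparison of the processes $\inner{\bm u,\mathcal B(\W_i)}+\zeta\|\W_i\|_F$ and $\|\W_i\|_F\inner{\bm u,\g'}-\inner{\bH,\W_i}$, where $\bm u$ is a unit vector and $\zeta\sim\mathcal N(0,1)$ is independent. The factor $2$ comes from restricting to $\zeta\le0$. Part (II) is the comparison of expectations followed by Gaussian concentration.

\subsection{The Amplitude Distance}
Standard normal variables with correlation $\pm c$ have expected absolute product
\[
\phi(c):=\tfrac2\pi\big(\sqrt{1-c^2}+c\arcsin c\big).
\]
The function $\phi$ is increasing and convex on $[0,1]$, with $\phi(0)=2/\pi$ and $\phi(1)=1$. Define $d(\X)\ge0$ by
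\begin{equation}\label{eq:d}
d(\X)^2:=\E(|\alpha g_1+\beta g_1'|-|g_1|)^2=1+\rho^2-2\rho\phi(c)=(\rho-\phi(c))^2+1-\phi(c)^2 .
\end{equation}
In terms of $x:=1-2\theta/\pi\in[0,1]$, this reads
\begin{equation}\label{eq:dx}
d(\X)^2=1+\rho^2-2x|\alpha|-\tfrac4\pi\rho\sin\theta .
\end{equation}

\begin{lemma}\label{lem:d}
$\mathrm{(I)}$ For all $\X$, we have $d(\X)^2\ge\max\{1-2/\pi,\ 1-\dist(\X)\}\,\dist(\X)^2$.

$\mathrm{(II)}$ If $p\to\infty$, then w.h.p.\ $\||\alpha\g+\beta\g'|-|\g|\|_2\ge(1-\xi)\sqrt p\,d(\X)$ for all $\X$.
\end{lemma}
\begin{proof}
(I) Note that $\dist(\X)^2=1+\rho^2-2|\alpha|$. Convexity gives $\phi(c)\le\frac2\pi+(1-\frac2\pi)c$, and hence $d(\X)^2\ge(1-\frac2\pi)\dist(\X)^2+\frac2\pi(1-\rho)^2$. Since $\frac2\pi\sin\theta\le1-x$, formula \eqref{eq:dx} gives $d(\X)^2\ge x\dist(\X)^2$. Finally, $1-x\le\sin\theta\le\dist(\X)$.

(II) Assume $\X\ne\pm\X_0$ and put $\bm a_i=(g_i,g_i')$. Because $||a|-|b||=\min\{|a-b|,|a+b|\}$,
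\[
\frac{(|\alpha g_i+\beta g_i'|-|g_i|)^2}{\dist(\X)^2}=\min\{\inner{\bm a_i,\bm u}^2,\ L^2\inner{\bm a_i,\bm v}^2\}
\]
for unit vectors $\bm u,\bm v\in\R^2$ and a number $L\ge1$ depending only on $(\alpha,\beta)$. For $L=\infty$, define the right side as $\inner{\bm a_i,\bm u}^2$. This family of functions has a compact parameter set, is almost surely continuous at each parameter, and is dominated by $\|\bm a_i\|_2^2$. It therefore obeys a uniform law of large numbers \cite[Lemma 2.4]{NM}. By (I), the expectations of the left side are at least $1-2/\pi$, and the claim follows.
\end{proof}

The next lemma takes the place of the strong restricted isometry property.

\begin{lemma}\label{lem:transfer}
Let $p\to\infty$ and let $\Phi:\R^{n\times m}\to\R$ be deterministic and continuous. If w.h.p.\ $\inner{\bH,\X^\perp}\le\Phi(\X)$ for all $\X$, then w.h.p.
\[
\mathcal E(\X)\ge(1-\xi)\sqrt p\,d(\X)-\Phi(\X)\qquad\text{for all }\X .
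\]
\end{lemma}
\begin{proof}
We may write $\A(\X)=\alpha\g+\mathcal B(\X^\perp)$, where $\g=\A(\X_0)$ and $\mathcal B$ is a Gaussian ensemble independent of $\g$. With $\odot$ denoting the entrywise product,
\[
\mathcal E(\X)=\min_{\bm e\in\{\pm1\}^p}\|\mathcal B(\X^\perp)+\alpha\g-\bm e\odot\g\|_2 .
\]
Condition on $\g$ and apply Lemma \ref{lem:gordon}(I) to the indices $(\X,\bm e)$ with $\|\X\|_F\le M$. Then average over $\g$ and let $M\to\infty$. The conclusion fails with at most twice the probability that some $\X$ satisfies
\[
\||\alpha\g+\beta\g'|-|\g|\|_2-\inner{\bH,\X^\perp}<(1-\xi)\sqrt p\,d(\X)-\Phi(\X).
\]
This probability tends to zero by the hypothesis and Lemma \ref{lem:d}(II).
\end{proof}

\subsection{Singular Values of Gaussian Matrices}\label{sec:sv}
We write $\sigma_j(\bm M)$ for the $j$th largest singular value of $\bm M$. By the bounds on extreme singular values \cite{DS} and the Marchenko--Pastur law \cite{MP}, there is $c_\xi\in(0,1]$ such that w.h.p.
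\begin{equation}\label{eq:edge}
(1-\xi)s\le\sigma_{\lceil c_\xi n\rceil}(\bH)\le\sigma_1(\bH)\le(1+\xi)s .
\end{equation}
One can take $c_\xi=1$ if $n/m\to0$. Let $\partial$ be the subdifferential of $\|\cdot\|_*$ at $\X_0$, and set
\[
\delta:=r(m+n)+r(1-r/n)s^2 .
\]
Then $\delta\le\plin$, with $\delta\sim\plin$ if $r/n\to0$. Likewise $\delta\le r(2-r/n)s^2$, with asymptotic equality if $n/m\to0$.

\begin{lemma}\label{lem:cone}
In probability, $\delta^{-1}\min_{t\ge0,\,\bm Y\in\partial}\|\bH-t\bm Y\|_F^2\to1$. Moreover, w.h.p.\ the minimum is attained with $t\le2s$.
\end{lemma}
\begin{proof}
Let $\bH_c:=(\bm I-\bm U\bm U^\top)\bH(\bm I-\bm V\bm V^\top)$. The elements of $\partial$ are the matrices $\bm U\bm V^\top+\W$ with $\bm U^\top\W=\bm0$, $\W\bm V=\bm0$ and $\|\W\|\le1$. Hence
\[
\min_{\bm Y\in\partial}\|\bH-t\bm Y\|_F^2=\|\bH-\bH_c-t\bm U\bm V^\top\|_F^2+\sum_j(\sigma_j(\bH_c)-t)_+^2 .
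\]
Here $\|\bH-\bH_c\|_F^2$ is chi-squared with $r(m+n-r)$ degrees of freedom, and $\inner{\bH,\bm U\bm V^\top}\sim\mathcal N(0,r)$. So the first term is $(1+o(1))(r(m+n)+rt^2)$ in probability, uniformly in $t$.

For the second term, apply \eqref{eq:edge} to the $(n-r)\times(m-r)$ Gaussian block $\bH_c$ and use
\[
\min_{t\ge0}\{rt^2+k(\sigma-t)_+^2\}=\frac{rk}{r+k}\,\sigma^2 .
\]
The upper bound follows with $k=n-r$ and $\sigma=(1+\xi)s$. For the lower bound take $\sigma=(1-2\xi)s$. If $n/m\to0$, we may again take $k=n-r$. Otherwise $r/n\to0$, and we take $k=\lceil c_\xi(n-r)\rceil$, so that $k/r\to\infty$. Since $\xi$ is arbitrary, the limit follows. The bound on $t$ follows from $\delta\le2rs^2$.
\end{proof}

Lemma \ref{lem:cone} describes the nuclear norm only to first order at $\X_0$. For a global bound, put
\[
b:=\frac{\sqrt{mn}}{s^2}\in(0,\tfrac14],\qquad q:=\sqrt{1-2b},\qquad\psi(t):=\sqrt{1+(t-b/t)_+^2}-1,
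\]
with $\psi(0):=0$. Note that $\psi$ vanishes on $[0,\sqrt b]$ and that $\plin=r(1+q^2)s^2$. For $\tau\in[0,1]$, define
\[
\Psi_\tau(\mu):=\Big(\sum_{j=1}^n\big(1-\tau+\psi(\mu\sigma_j)\big)^2\Big)^{1/2},\qquad J_\tau(\X):=\sup_{\mu\ge0}\big\{\mu|\alpha|-\rho\,\Psi_\tau(\mu)\big\}.
\]
Taking $\mu=0$ shows that $J_1\ge0$.

\begin{lemma}\label{lem:spike}
W.h.p., for all $\X$ and all $\tau\in[0,1]$,
\[
\inner{\bH,\X^\perp}\le s(\tau+\xi)\|\X\|_*-sJ_\tau(\X).
\]
\end{lemma}
\begin{proof}
For unit vectors $\bm u\in\R^n$ and $\bm v\in\R^m$, let $\chi_1,\chi_2\in[0,\pi/2]$ be their angles to the ranges of $\bm U$ and $\bm V$. We use the Sudakov--Fernique inequality for processes with equal means \cite[Theorem 2.2.3]{AT} to compare $\bm u^\top\bH\bm v$ with $\inner{\bm h_1,\bm u}+\inner{\bm h_2,\bm v}$, where $\bm h_1,\bm h_2$ are independent standard Gaussian vectors. Since $\inner{\bm h_1,\bm u}-\sqrt n\sin\chi_1\le\|\bm U^\top\bm h_1\|_2+(\|\bm h_1\|_2-\sqrt n)_+$, and similarly for $\bm h_2$,
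\[
\E\sup_{\bm u,\bm v}\big\{\bm u^\top\bH\bm v-\sqrt n\sin\chi_1-\sqrt m\sin\chi_2\big\}\le2\sqrt r+2=o(s).
\]
By Gaussian concentration, w.h.p.\ this supremum and $|\inner{\bH,\X_0}|$ are both at most $\xi s/2$. We work on that event.

Put $\omega_1=\sqrt n/s$ and $\omega_2=\sqrt m/s$. For $t,L>0$,
\begin{align*}
t\cos\chi_1\cos\chi_2+\omega_1\sin\chi_1+\omega_2\sin\chi_2
&\le\frac{tL}2\cos^2\chi_1+\omega_1\sin\chi_1+\frac t{2L}\cos^2\chi_2+\omega_2\sin\chi_2\\
&\le\frac L2\Big(t+\frac{\omega_2^2}t\Big)+\frac1{2L}\Big(t+\frac{\omega_1^2}t\Big).
\end{align*}
The minimum over $L$ is $\sqrt{1+(t-b/t)^2}$. The left side is nondecreasing in $t$, so it is at most $1+\psi(t)$ for every $t\ge0$.

Let $\bm M_j$ be $\pm s\mu\X_0$ with its $j-1$ leading singular components removed. Then $\bm u^\top\bm M_j\bm v\le s\mu\sigma_j\cos\chi_1\cos\chi_2$, and Weyl's inequality gives
\[
\sigma_j(\bH\pm s\mu\X_0)\le\|\bH+\bm M_j\|\le s(\tau+\xi/2)+s\big(1-\tau+\psi(\mu\sigma_j)\big).
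\]
By von Neumann's trace inequality and Cauchy--Schwarz,
\[
\inner{\bH,\X}+s\mu|\alpha|\le s(\tau+\xi/2)\|\X\|_*+s\rho\,\Psi_\tau(\mu).
\]
Since $|\alpha\inner{\bH,\X_0}|\le\xi s\|\X\|_*/2$, optimizing over $\mu$ completes the proof.
\end{proof}

\section{Proofs of the Main Results}

We begin with four lemmas. The first reduces recovery to a deterministic inequality. Call $P$ \emph{admissible} if $P\ge\delta$ and for every $\X$ there is $\tau\in[0,1]$ with
\begin{equation}\label{eq:adm}
s\big(\tau R-J_\tau(\X)\big)\le\sqrt P\,d(\X).
\end{equation}

\begin{lemma}\label{lem:key}
If $P$ is admissible and $p\ge(1+\kappa)P$ with $\kappa>0$ fixed, then w.h.p.
\begin{equation}\label{eq:key}
\mathcal E(\X)+2s(\|\X\|_*-R)_+\ge\tfrac12(\sqrt p-\sqrt P)\dist(\X)\qquad\text{for all }\X .
\end{equation}
In particular, the solution set of \eqref{M0} is w.h.p.\ $\{\pm\X_0\}$.
\end{lemma}
\begin{proof}
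We claim that w.h.p., for all $\X$,
\begin{equation}\label{eq:width}
\inner{\bH,\X^\perp}\le(1+3\xi)\sqrt P\,d(\X)+2s(\|\X\|_*-R)_+ .
\end{equation}
Suppose first that $\dist(\X)\ge\xi$, so that $d(\X)\ge\xi/2$ by Lemma \ref{lem:d}(I). Lemma \ref{lem:spike} with $\xi^2/4$ in place of $\xi$, together with \eqref{eq:adm}, gives
\[
\inner{\bH,\X^\perp}\le2s(\|\X\|_*-R)_++\tfrac14\xi^2sR+\sqrt P\,d(\X).
\]
As $s^2R^2\le2r(m+n)\le2P$, the middle term is at most $\xi\sqrt P\,d(\X)$.

Suppose next that $\|\X-\X_0\|_F<\xi$, and take $t$ and $\bm Y$ from Lemma \ref{lem:cone}. We have $\X^\perp=(\X-\X_0)-(\alpha-1)\X_0$ and $\inner{\bm Y,\X-\X_0}\le\|\X\|_*-R$. Therefore
\[
\inner{\bH,\X^\perp}\le t(\|\X\|_*-R)+\big(\|\bH-t\bm Y\|_F+|\inner{\bH,\X_0}|\big)\dist(\X).
\]
W.h.p.\ the factor multiplying $\dist(\X)$ is at most $(1+2\xi)\sqrt P$. Also $\dist(\X)\le d(\X)/\sqrt{1-\xi}$ by Lemma \ref{lem:d}(I). This gives \eqref{eq:width} near $\X_0$, and the same argument for $-\bH$ gives it near $-\X_0$.

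Now apply Lemma \ref{lem:transfer}, with $\xi$ so small that $(1-\xi)\sqrt p-(1+3\xi)\sqrt P\ge0.9(\sqrt p-\sqrt P)$. Since $d(\X)\ge0.6\dist(\X)$, we obtain \eqref{eq:key}.
\end{proof}

The next two lemmas verify \eqref{eq:adm} without knowledge of the singular values. The idea is to compare $\X_0$ with a shrunken matrix $\gamma\X$, where $\gamma$ decreases from $1$ to $0$ as the angle $\theta$ increases from $0$ to $\pi/2$.

\begin{lemma}\label{lem:shrink}
Let $w:[0,1]\to(0,1]$ be nondecreasing with $x\le w(x)\le x+k(1-x)^2$ on $[0,1]$, and put $Q:=r/w(0)$. Given $\X$, set $x=1-2\theta/\pi$ and $\gamma=x/w(x)$. Suppose that for some $\tau\in[0,1]$,
\begin{equation}\label{eq:quad}
\Psi_\tau(\mu)^2\le\mu^2-2\gamma\tau R\mu+\gamma^2Q\,w(x)\qquad\text{for all }\mu\ge0 .
\end{equation}
Then $\tau R-J_\tau(\X)\le\sqrt Q\,d(\X)$ in each of the following cases:
\[
\mathrm{(I)}\ \ k\le\pi^2/16;\qquad\qquad\mathrm{(II)}\ \ k\le3/4\ \text{ and }\ \theta\le3\pi/16 .
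\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:shrink}.
\end{proof}

\begin{lemma}\label{lem:disc}
Let $0<b\le1/4$ and $q=\sqrt{1-2b}$. If $\gamma,\nu\ge0$ and $\gamma(1+\nu^2)\le2b+2q\nu$, then
\[
\psi(t)^2\le(t-\gamma)^2+\gamma^2\nu^2\qquad\text{for all }t\ge0 .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:disc}.
\end{proof}

The last lemma gives the two ways in which \eqref{M0} fails. In the first, a competitor keeps the true signs. In the second, it takes its signs from a rank-one matrix, whose nuclear norm is negligible when $R$ is large.

\begin{lemma}\label{lem:fail}
$\mathrm{(I)}$ If $p\le(1-\kappa)\delta$ with $\kappa>0$ fixed, then w.h.p.\ $\X_0$ solves neither \eqref{Mlin} nor \eqref{M0}.

$\mathrm{(II)}$ Let $r/n\to0$, $p\to\infty$ and $p=O(rm)$. Let $\bm Z$ be a deterministic rank-one matrix with $\|\bm Z\|_F=1$ and $\inner{\bm Z,\X_0}=c_0$, where $c_0\in[0,1)$ is fixed. Then w.h.p.\ the optimal value of \eqref{M0} is at most
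\[
\phi(c_0)+(1+\xi)\frac{\sqrt{p\,(1-\phi(c_0)^2)}}{s}.
\]
For $c_0=0$, this is $2/\pi+(1+\xi)\sqrt{p/(\Gamma s^2)}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:fail}.
\end{proof}

\subsection{Proofs of the Sharp Thresholds}
Let $q_0:=\sqrt{\Gamma-1}=0.8255\ldots$ and $b_0:=(1-q_0^2)/2=0.1592\ldots$. The conditions $m/n\ge a_*$, $q\ge q_0$ and $b\le b_0$ are equivalent.

\subsection*{A. Proof of Theorem \ref{thm:worst}}
\begin{proof}
(I) By Lemma \ref{lem:key}, it suffices to show that $p_*$ is admissible. For $x\in[0,1]$, define
\[
\nu(x):=\frac{\big((1+q^2)x-2b\big)_+}{2q}\in[0,q],\qquad w(x):=\frac{1+\nu(x)^2}{1+q^2},\qquad k:=\frac{1+q^2}{4q^2}.
\]
The function $w$ is nondecreasing with values in $(0,1]$. Where $\nu>0$,
\[
(1+q^2)(w-x)=(q-\nu)^2,\qquad(1+q^2)(1-x)=2q(q-\nu),
\]
so that $w=x+k(1-x)^2$. Where $\nu=0$, we have $x\le w=1-1/(4k)$, and this is the minimum value of the same parabola. Thus $w$ is as in Lemma \ref{lem:shrink}, with $Q=r(1+q^2)$.

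The number $\gamma=x/w(x)$ satisfies $\gamma(1+\nu^2)=(1+q^2)x\le2b+2q\nu$. Summing Lemma \ref{lem:disc} over $t=\mu\sigma_1,\dots,\mu\sigma_r$ gives
\[
\Psi_1(\mu)^2\le\mu^2-2\gamma R\mu+\gamma^2r(1+\nu^2),
\]
which is \eqref{eq:quad} with $\tau=1$. We always have $k\le3/4$, and $k\le\pi^2/16$ exactly when $q\ge q_0$. Since $s^2Q=\plin$, Lemma \ref{lem:shrink} yields
\begin{equation}\label{eq:free}
s\big(R-J_1(\X)\big)\le\sqrt{\plin}\;d(\X)\qquad\text{if }q\ge q_0\ \text{ or }\ \theta\le3\pi/16 .
\end{equation}
This settles the case $q\ge q_0$.

If $q<q_0$, then $b>b_0$, and replacing $b$ by $b_0$ can only increase $\psi$. The argument above therefore remains valid with $(b_0,q_0)$ in place of $(b,q)$. It gives \eqref{eq:adm} for all $\X$, with $\tau=1$ and $P=r(1+q_0^2)s^2=\Gamma rs^2=p_*$.

(II) We prove a more general statement: if $r\to\infty$ and $p\le(1-\kappa)\max\{\plin,\Gamma r_es^2\}$, then w.h.p.\ $\X_0$ does not solve \eqref{M0}. Along a subsequence on which the maximum is $\plin$, this follows from Lemma \ref{lem:fail}(I) and $\delta\sim\plin$. Otherwise $r_e\ge r/\Gamma$, so $R\to\infty$. Deleting measurements enlarges the feasible set, so we may take $p=\lfloor(1-\kappa)\Gamma R^2s^2\rfloor$. For small $\xi$, Lemma \ref{lem:fail}(II) with $c_0=0$ bounds the optimal value by
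\[
2/\pi+(1+\xi)\sqrt{1-\kappa}\,R<R .
\]
For equal singular values $r_e=r$, and (II) follows.
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:indiv}}
\begin{proof}
Let $P=\max\{\plin,\Gamma R^2s^2\}$. In cases (a) and (b) we have $P=\plin$, and failure below $P$ follows from Lemma \ref{lem:fail}(I). In case (c) it was shown in the previous proof.

It remains to verify \eqref{eq:adm}, which we do with $\tau=1$. Case (a) is contained in \eqref{eq:free}. In the other cases, \eqref{eq:free} lets us assume
\[
b>b_0\qquad\text{and}\qquad c\le c_1:=\cos(3\pi/16)=0.8314\ldots.
\]
Note that $\phi(c_1)=0.8733\ldots$.

\emph{Case (b).} By \eqref{eq:d}, $d(\X)^2\ge1-\phi(c_1)^2>2/9$. Since $\plin\ge\frac32rs^2$, we get $\plin\,d(\X)^2\ge rs^2/3\ge R^2s^2$. As $J_1\ge0$, this proves \eqref{eq:adm}.

\emph{Case (c).} For $t\ge\sqrt b$ we have $1+\psi(t)=\|(t,q,b/t)\|_2$, so $\psi$ is convex. Since $\psi(0)=0$, it follows that $\psi(t\sigma_j/\sigma_1)\le\psi(t)\sigma_j/\sigma_1$, and hence $\Psi_1(t/\sigma_1)\le\psi(t)/\sigma_1$. From $b>b_0$ we get $\psi(0.399)=0$ and $\psi(1)<0.307$. The hypothesis is $\sigma_1R\le1.1$, so
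\[
J_1(\X)\ge R\rho\,\frac{\max\{0.399\,c,\ c-0.307\}}{1.1}.
\]
The function $\ell(c):=\phi(c)-q_0\sqrt{1-\phi(c)^2}$ is an increasing convex function of $\phi(c)$, so it is convex in $c$. Its values satisfy
\[
\ell(0)=0,\qquad\ell(1/2)<0.15,\qquad\ell(c_1)<0.472 .
\]
Comparing endpoints gives $1.1\,\ell(c)\le0.399\,c$ on $[0,\frac12]$ and $1.1\,\ell(c)\le c-0.307$ on $[\frac12,c_1]$. Hence $J_1(\X)\ge R\rho\,\ell(c)$. Finally, by Cauchy--Schwarz and \eqref{eq:d},
\[
1-\rho\ell=(\phi-\rho)\,\ell+\sqrt{1-\phi^2}\,\big(\sqrt{1-\phi^2}+q_0\phi\big)\le\sqrt{1+q_0^2}\;d(\X).
\]
Thus $s(R-J_1(\X))\le\sqrt\Gamma\,Rs\,d(\X)\le\sqrt P\,d(\X)$, as required.
\end{proof}

\subsection*{C. Proof of Theorem \ref{thm:wide}}
\begin{proof}
Put $a:=1-r/n\in[5/6,1)$ and $P:=r(1+a)s^2$. Since $P\sim\delta$, failure below $P$ follows from Lemma \ref{lem:fail}(I). We show that $P$ is admissible, this time letting $\tau$ depend on the angle. For $z\in[0,1]$, set
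\[
\gamma=\frac{2z}{1+z^2},\qquad u=\frac{1-z^2}{1+z^2},\qquad\tau=a+(1-a)u,\qquad w=\frac{1+az^2}{1+a},\qquad x=\gamma w .
\]
As $z$ increases, $w$ increases and $x$ increases continuously from $0$ to $1$. So $w$ is a nondecreasing function of $x$ with $x\le w\le1$, and $Q=r(1+a)$.

We have $1+\psi(t)\le\sqrt{1+t^2}$, $\sqrt{1+t^2}\ge\gamma t+u$ and $ru+n-r=n\tau$. Hence
\begin{align*}
\Psi_\tau(\mu)^2&\le\sum_{j=1}^r\Big(\sqrt{1+\mu^2\sigma_j^2}-\tau\Big)^2+(n-r)(1-\tau)^2\\
&\le\mu^2-2\gamma\tau R\mu+n(1-\tau^2).
\end{align*}
Since $n(1-\tau^2)=\gamma^2r(1+az^2)$, this is \eqref{eq:quad}.

It remains to bound $k$. With $e:=(1-a)(1-z)/(1+z^2)$, direct calculation gives
\[
(1+a)(1-x)=(1-z)(2a+e),\qquad2(1+a)(w-x)=(1-z)^2\big(1+a+(1+z)e\big).
\]
Moreover, $1+a+2e\le(1+a)(1+e/a)$ and $(2a+e)^2\ge4a^2(1+e/a)$. Therefore, for $z<1$,
\[
\frac{w-x}{(1-x)^2}\le\frac{(1+a)^2}{8a^2}\le\frac{121}{200}<\frac{\pi^2}{16}.
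\]
Lemmas \ref{lem:shrink}(I) and \ref{lem:key} complete the proof.
\end{proof}

\subsection{Proofs for the Behavior Below and Above the Threshold}

\subsection*{A. Proof of Theorem \ref{thm:aon}}
\begin{proof}
Here $\sigma_1=\dots=\sigma_r=r^{-1/2}$, $R=\sqrt r$, $p_*=\Gamma rs^2$ and $b\ge b_0$. Write $D:=\sqrt\Gamma\,d(\X)$. The proof of Theorem \ref{thm:worst} shows that $J_1(\X)\ge\sqrt r\,(1-D)$. Since $\Psi_1(\sqrt{b_0r})=0$, we also have $J_1(\X)\ge\sqrt{b_0r}\,|\alpha|$. Insert these two bounds in Lemma \ref{lem:spike} and apply Lemma \ref{lem:transfer}. W.h.p., every $\X$ with $\mathcal E(\X)=0$ then satisfies
\[
(1+\xi)\frac{\|\X\|_*}{\sqrt r}\ge(1-\xi)\sqrt{\frac p{p_*}}\,D+\max\{1-D,\ \sqrt{b_0}\,|\alpha|\}.
\]
Now let $\X=\hat\X$ solve \eqref{M0}. Below, $o(1)$ tends to zero in probability, uniformly over solutions. Lemma \ref{lem:fail}(II) gives $\|\hat\X\|_*/\sqrt r\le t+o(1)$, so $D$ is bounded. As $\xi$ is arbitrary,
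\[
t+o(1)\ge\frac{\|\hat\X\|_*}{\sqrt r}\ge tD+\max\{1-D,\ \sqrt{b_0}\,|\alpha|\}-o(1).
\]
The first entry of the maximum gives $(1-t)(1-D)\le o(1)$, so $D\ge1-o(1)$. The second entry then gives $D\to1$, $\alpha\to0$ and $\|\hat\X\|_*/\sqrt r\to t$.

Finally, $0\le\rho(\phi(c)-2/\pi)\le|\alpha|$, so \eqref{eq:d} yields
\[
d(\hat\X)^2=1/\Gamma+(\rho-2/\pi)^2+O(|\alpha|).
\]
Since $D\to1$ and $\alpha\to0$, we conclude that $\rho\to2/\pi$.
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:noise}}
\begin{proof}
In each case $P$ has been shown to be admissible. We work on the event \eqref{eq:key}, which does not involve $\bm\eta$. Solutions of \eqref{M1} and \eqref{M2} satisfy $\|\hat\X\|_*\le R$. They also satisfy $\mathcal E(\hat\X)\le2\|\bm\eta\|_2$ and $\mathcal E(\hat\X)\le2\varepsilon$, respectively. This proves the first two bounds.

For \eqref{M3}, comparison with $\X_0$ gives
\[
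\||\A(\hat\X)|-\bm y\|_2^2\le\|\bm\eta\|_2^2+\lambda(R-\|\hat\X\|_*).
\]
Hence $s(\|\hat\X\|_*-R)\le s\|\bm\eta\|_2^2/\lambda\le\|\bm\eta\|_2$. Put $h=\dist(\hat\X)$. Since $\|\hat\X\|_*\ge|\inner{\hat\X,\bm U\bm V^\top}|\ge R-\sqrt r\,h$, we also get $\mathcal E(\hat\X)\le2\|\bm\eta\|_2+(\lambda\sqrt r\,h)^{1/2}$. By \eqref{eq:key},
\[
\frac{\Delta h}2\le4\|\bm\eta\|_2+(\lambda\sqrt r\,h)^{1/2}\le4\|\bm\eta\|_2+\frac{\Delta h}4+\frac{\lambda\sqrt r}\Delta .
\]
Rearranging gives the third bound.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:shrink}}\label{app:shrink}
\begin{proof}
Write $w$ for $w(x)$. We prove the two inequalities
\begin{equation}\label{eq:two}
\tau R-J_\tau(\X)\le\sqrt{Qw}\,\dist(\gamma\X),\qquad w\dist(\gamma\X)^2\le d(\X)^2 .
\end{equation}

\emph{Step 1: the first inequality.} If $\gamma=0$, then $x=0$ and \eqref{eq:quad} gives $\Psi_\tau(0)=0$. So $J_\tau\ge0$, and the inequality follows from $\tau R\le\sqrt r=\sqrt{Qw(0)}$.

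Let $\gamma>0$ and put $A:=\gamma\tau R$. The right side of \eqref{eq:quad} is nonnegative at $\mu=A$. It therefore equals $(\mu-A)^2+B^2$, where $B\ge0$ and $A^2+B^2=\gamma^2Qw$. In the definition of $J_\tau$, take $\mu=A+B|\alpha|/\beta$ if $\beta>0$, and let $\mu\to\infty$ if $\beta=0$. This gives $J_\tau(\X)\ge A|\alpha|-B\beta$. By Cauchy--Schwarz,
\[
\tau R-J_\tau(\X)\le\frac{A(1-\gamma|\alpha|)+B\gamma\beta}\gamma\le\sqrt{Qw}\,\sqrt{(1-\gamma|\alpha|)^2+\gamma^2\beta^2}.
\]
The last square root is $\dist(\gamma\X)$.

\emph{Step 2: the second inequality.} Because $\gamma w=x$, the terms containing $\alpha$ cancel when we subtract from \eqref{eq:dx}:
\[
d(\X)^2-w\dist(\gamma\X)^2=(1-w)-\tfrac4\pi\rho\sin\theta+(1-x^2/w)\rho^2 .
\]
The outer coefficients of this quadratic in $\rho$ are nonnegative. So it suffices to prove
\begin{equation}\label{eq:discr}
(1-w)\Big(1-\frac{x^2}w\Big)=(1-x)^2-\frac{(w-x)^2}w\ \ge\ \frac4{\pi^2}\sin^2\theta .
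\end{equation}
The left side decreases in $w$ for $w\ge x$, so we may replace $w$ by any upper bound. We may also take $k=\pi^2/16$ in case (I) and $k=3/4$ in case (II).

Put $\bar w=x+k(1-x)^2$. We have $1-x=2\theta/\pi$ and $\theta^2-\sin^2\theta\ge\theta^4/3-2\theta^6/45$. Thus \eqref{eq:discr} follows from
\begin{equation}\label{eq:num}
\frac{4k^2}{\pi^2}\le\bar w\Big(\frac13-\frac{2\theta^2}{45}\Big).
\end{equation}

In case (II), $x\ge5/8$ and so $\bar w>0.73$. The right side of \eqref{eq:num} exceeds $0.73\cdot0.317>0.231$, while the left side is less than $0.228$.

In case (I) with $\theta\le4/\pi$, we use $\bar w\ge1-1/(4k)>0.594$. The right side of \eqref{eq:num} exceeds $0.594\cdot0.261>0.155$, while the left side is $\pi^2/64<0.1543$.

In case (I) with $\theta>4/\pi$, we have $x<x_0:=1-8/\pi^2<1/2$. By monotonicity,
\[
w\le w(x_0)\le x_0+k(1-x_0)^2=1/\Gamma .
\]
The left side of \eqref{eq:discr} is therefore at least $\frac4{\pi^2}(1-\Gamma x^2)$. Since $\Gamma<2$ and $\cos\theta=\sin(\pi x/2)\ge\sqrt2\,x$ for $x\le1/2$, this is at least $\frac4{\pi^2}\sin^2\theta$.

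This proves \eqref{eq:two}, and with it the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:disc}}\label{app:disc}
\begin{proof}
We may assume $t\ge\sqrt b$, since otherwise $\psi(t)=0$. As $b^2+q^2=(1-b)^2$, the hypothesis places the point $(\gamma,\gamma\nu)$ in the closed disc with center $(b,q)$ and radius $1-b$. Its distance from $(t,0)$ is therefore at least $D-(1-b)$, where $D:=\sqrt{(t-b)^2+q^2}$. So it suffices to show
\[
1+\psi(t)=\sqrt{t^2+q^2+b^2/t^2}\le D+b .
\]
Put $e:=b/(2t^2)\le1/2$. After squaring, the inequality becomes $e+t-b\le D$. Squaring again and using $2et=\sqrt{2eb}$, it becomes
\[
e^2+\sqrt{2eb}+2b(1-e)\le1 .
\]
The three terms on the left are at most $e/2$, $1/2$ and $(1-e)/2$, respectively.
\end{proof}

\section{Proof of Lemma \ref{lem:fail}}\label{app:fail}
\begin{proof}
(I) We use the polarity argument indicated in \cite[Remark 2.9]{ALMT}. Let $N$ be the closed convex cone generated by $\partial$, and let $T$ be the intersection of its polar cone with the Frobenius unit ball. For any matrix $\bm M$, the distance from $\bm M$ to $N$ equals $\max_{\W\in T}\inner{\bm M,\W}$. By Lemma \ref{lem:cone},
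\[
\E\max_{\W\in T}\inner{\bH,\W}\ge(1-o(1))\sqrt\delta .
\]
Lemma \ref{lem:gordon}(II) with $t=\delta^{1/4}$ now shows that w.h.p.\ $\sum_iu_i\bm A_i\notin N$ for every $\bm u\ne\bm0$. If $\X_0$ solved \eqref{Mlin}, there would be a multiplier $\bm u$ with $\sum_iu_i\bm A_i\in\partial$, and $\bm u\neq\bm 0$ because $\bm0\notin\partial$. Hence w.h.p.\ some matrix of smaller nuclear norm is feasible for \eqref{Mlin}, and so also for \eqref{M0}.

(II) Let $k=\lceil c_\xi n\rceil$ and
\[
T=\{\W:\ \|\W\|_*\le1,\ \|\W\|_F\le k^{-1/2}\}.
\]
Averaging the $k$ leading singular pairs of $\bH$ shows that $\max_{\W\in T}\inner{\bH,\W}\ge\sigma_k(\bH)$. By \eqref{eq:edge}, the expectation of this maximum is at least $(1-2\xi)s$ for large $m$. Also $\sqrt{p/k}=o(s)$, because $p=O(rm)$ and $r/n\to0$.

Apply Lemma \ref{lem:gordon}(II) with $t=\sqrt p$. W.h.p.\ the support function of the compact convex set $\A(T)$ is at least $(1-3\xi)s$ on the unit sphere, so $\A(T)$ contains the centered ball of that radius. Consequently, every $\bm z\in\R^p$, even one depending on $\A$, can be written as
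\begin{equation}\label{eq:quot}
\bm z=\A(\W)\qquad\text{with}\qquad\|\W\|_*\le\frac{\|\bm z\|_2}{(1-3\xi)s}.
\end{equation}
Choose
\[
\bm z:=\mathrm{sign}(\A(\bm Z))\odot|\A(\X_0)|-\phi(c_0)\,\A(\bm Z).
\]
Its entries are independent, with absolute values $\big||\inner{\bm A_i,\X_0}|-\phi(c_0)|\inner{\bm A_i,\bm Z}|\big|$. By \eqref{eq:d} and the law of large numbers, $\|\bm z\|_2^2/p\to1-\phi(c_0)^2$ in probability.

With $\W$ from \eqref{eq:quot}, the matrix $\X=\phi(c_0)\bm Z+\W$ satisfies $|\A(\X)|=|\A(\X_0)|$ and $\|\X\|_*\le\phi(c_0)+\|\W\|_*$. Since $\xi$ is arbitrary, the claim follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} R.~J. Adler and J.~E. Taylor, \emph{Random Fields and Geometry}, Springer, 2007.
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp, Living on the edge: phase transitions in convex programs with random data, \emph{Inf. Inference} 3 (2014); arXiv:1303.6672.
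\bibitem{BN} F.~Benaych-Georges and R.~R. Nadakuditi, The singular values and vectors of low rank perturbations of large rectangular random matrices, \emph{J. Multivariate Anal.} 111 (2012).
\bibitem{CP} E.~J. Cand\`es and Y.~Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, \emph{IEEE Trans. Inform. Theory} 57 (2011).
\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky, The convex geometry of linear inverse problems, \emph{Found. Comput. Math.} 12 (2012).
\bibitem{CLM} J.~Chen, L.~Lai and A.~Maleki, Phase transitions in phase-only compressed sensing, arXiv:2501.11905.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
\bibitem{DTL} O.~Dhifallah, C.~Thrampoulidis and Y.~M. Lu, Phase retrieval via linear programming: fundamental limits and algorithmic improvements, arXiv:1710.05234.
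\bibitem{DGM} D.~L. Donoho, M.~Gavish and A.~Montanari, The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising, \emph{Proc. Natl. Acad. Sci. USA} 110 (2013).
\bibitem{GWX} B.~Gao, Y.~Wang and Z.~Xu, Stable signal recovery from phaseless measurements, \emph{J. Fourier Anal. Appl.} 22 (2016).
\bibitem{GX} H.~Ge and Z.~Xu, On the performance of amplitude-based models for low-rank matrix recovery, arXiv:2509.24699.
\bibitem{Gor} Y.~Gordon, Some inequalities for Gaussian processes and applications, \emph{Israel J. Math.} 50 (1985).
\bibitem{HX} M.~Huang and Z.~Xu, The estimation performance of nonlinear least squares for phase retrieval, \emph{IEEE Trans. Inform. Theory} 66 (2020).
\bibitem{LBER} K.~Lee, S.~Bahmani, Y.~C. Eldar and J.~Romberg, Phase retrieval of low-rank matrices by anchored regression, arXiv:1910.11477.
\bibitem{MP} V.~A. Marchenko and L.~A. Pastur, Distribution of eigenvalues for some sets of random matrices, \emph{Math. USSR-Sb.} 1 (1967).
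\bibitem{NM} W.~K. Newey and D.~McFadden, Large sample estimation and hypothesis testing, in \emph{Handbook of Econometrics}, Vol.~IV, 1994.
\bibitem{OH} S.~Oymak and B.~Hassibi, New null space results and recovery thresholds for matrix rank minimization, arXiv:1011.6326.
\bibitem{RFP} B.~Recht, M.~Fazel and P.~A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, \emph{SIAM Rev.} 52 (2010).
\bibitem{RXZ} G.~Reeves, J.~Xu and I.~Zadik, The all-or-nothing phenomenon in sparse linear regression, in \emph{Proc. COLT}, 2019.
\bibitem{SAH} F.~Salehi, E.~Abbasi and B.~Hassibi, A precise analysis of PhaseMax in phase retrieval, arXiv:1801.06609.
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi, Regularized linear regression: a precise analysis of the estimation error, in \emph{Proc. COLT}, 2015.
\bibitem{VNE} N.~Vaswani, S.~Nayer and Y.~C. Eldar, Low-rank phase retrieval, \emph{IEEE Trans. Signal Process.} 65 (2017).
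\bibitem{VX} V.~Voroninski and Z.~Xu, A strong restricted isometry property, with an application to phaseless compressed sensing, \emph{Appl. Comput. Harmon. Anal.} 40 (2016).
\bibitem{XXX} Y.~Xia, Z.~Xu and Z.~Xu, Stability in phase retrieval: characterizing condition numbers and the optimal vector set, arXiv:2404.07515.
\end{thebibliography}

\end{document}
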